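# Tight Generalization Bounds for the Deep Tree-based Retriever: Fixed and Learned Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tree-based retrievers make deep recommendation models usable on large item sets. For the Deep Tree-based Retriever (DTR), Liu et al. bound the generalization error by a term of order $|\mathcal Y|^{3/2}/\sqrt m$, where $|\mathcal Y|$ is the number of items and $m$ is the sample size. However, their bound ignores item popularity, treats the tree as fixed, and contains two further terms that need not vanish. To address this, we determine the order of the uniform generalization gap of DTR. For every data distribution, we prove matching upper and lower bounds in terms of the frequencies of the rectified labels, up to an additive term of order $\log|\mathcal Y|/\sqrt m$. For fixed norm bounds, the worst-case order is exactly $\sqrt{|\mathcal Y|/m}$, and under power-law popularity the dependence on $|\mathcal Y|$ is only logarithmic. The main tool is a Rademacher bound for the softmax normalizer that contains no logarithm of $m$ and stops growing with the number of classes. We also make the sampling term vanish as the number of negatives grows, and we remove the stability assumption on estimated labels. Finally, we find the exact worst-case order when the tree is learned from the training sample.

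## 1 Introduction

A recommender system must select a few items from a corpus that is too large to score exhaustively. Tree-based models place the items at the leaves of a tree and retrieve them by beam search. DTR [1] trains such a model with one softmax loss per layer. It rectifies the labels of internal nodes with an estimate of the item probabilities, and approximates each softmax by sampling.

The main theorem of [1] (Theorem 4) bounds the expected risk by the empirical sampled loss, a confidence term, and

$$
g(\epsilon)\big(2B_{\mathcal M}+\log|\mathcal Y|\big)+\sum_{j=1}^H\mathbb E\,D_{KL}(Q^j\|P^j)+O\!\left(\frac{|\mathcal Y|^{3/2}}{\sqrt m}\right).\tag{1}
$$

Here $B_{\mathcal M}$ bounds the scores, $H$ is the tree height, and $Q^j,P^j$ are the sampling and softmax distributions of layer $j$. The quantity $g(\epsilon)$ is an assumed bound on the expected number of incorrectly rectified labels.

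This guarantee has several limitations. It requires about $|\mathcal Y|^3$ samples. Its second term does not decrease with the number of negatives, and its first term can stay large under arbitrarily accurate probability estimates. It also does not cover a tree learned from the sample.

General tools address part of the first limitation: the contraction inequality of [12] gives $\sqrt{|\mathcal Y|/m}$ times a power of $\log m$. That bound still requires more samples than items, whatever the distribution. We go beyond it with the following contributions:

- We bound the complexity of a softmax normalizer over $N$ classes by $\sqrt{\min\{N,e^{2B_{\mathcal M}}\}}$ times that of one score, up to logarithms that do not involve $m$. This factor is optimal up to those logarithms.
- We prove a generalization bound that improves all three terms of (1).
- We prove a matching lower bound on the uniform gap for every data distribution.
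- We prove matching worst-case bounds for learned trees, which identify the effect of the branch number.

## 2 Related Work

### 2.1 Tree-based Recommendation

TDM [2] and JTM [3] learn a tree index together with a preference model. Zhuo et al. [4] study Bayes optimality under beam search. DTR [1] adds layer-wise softmax training and label rectification.

### 2.2 Sampled Softmax

Rawat et al. [5] bound the gradient bias of sampled softmax. Chen et al. [6] give generalization bounds for several samplers, and Pu et al. [7] analyze the bias and variance of softmax approximations. Whiteley [8] proves an $O(1/M)$ bias bound for InfoNCE with $M$ negatives. Our Lemma 4 is an elementary inequality of this kind.

### 2.3 Generalization Bounds

Zhang et al. [9] give Rademacher bounds for tree-based retrievers under beam search. For flat classification with $N$ separately constrained scores, vector contraction [10] costs a factor $N$, while sup-norm covers [11], [12] cost $\sqrt N$ times logarithms of the sample size. In contrastive learning, [8] exploits averaging inside the logarithm for parametric models, and [13] treats long-tailed class distributions. Sums of square roots of cell frequencies occur in robustness bounds [14] and in distribution estimation [15].

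Our proofs borrow several techniques. The passage from Rademacher complexity to covers through fat-shattering follows [12], [16], and the mass-sensitive estimate in Lemma 2 is in the spirit of [16]. We also use random extraction of coordinates [17], Maurey's sampling argument [18], and peeling inside a convex function [19].

## 3 Preliminaries

### 3.1 Problem Definition and Notation

The sample $S=\{(u_i,y_i)\}_{i=1}^m$ is drawn i.i.d. from a distribution $\mathbb P$ on $\mathcal U\times\mathcal Y$, and $\eta_y(u)=\mathbb P(y\mid u)$. An estimate $\hat\eta$ is fixed independently of $S$.

The symbols $C,c_0,c_1$ denote positive absolute constants that may change between occurrences. The vector $\sigma$ consists of independent uniform signs. For $V\subset\mathbb R^m$, write $\mathfrak r(V)=\mathbb E\sup_{v\in V}\langle\sigma,v\rangle$. All suprema are assumed measurable.

### 3.2 Tree-based Model

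The tree has branch number $B\ge2$, height $H=\lceil\log_B|\mathcal Y|\rceil$, and $N_j$ nodes in layer $j$. A bijection $\pi$ maps leaves to items, and $n^j(y)$ is the ancestor of item $y$ in layer $j$. Since $N_j\le B^j$ and $B^{H-1}<|\mathcal Y|=N_H$, we have

$$\sum_{j=1}^H\sqrt{N_j}\le5\sqrt{|\mathcal Y|}.\tag{2}$$

The preference model $\mathcal M$ is any class of scores $f(u,n)$ with $|f|\le B_{\mathcal M}$.

The model in [1] is a variant of DIN [24]. Its inputs are the embeddings $a_1,\dots,a_K$ of the user's history and a trainable node embedding $w_n$. It computes attention weights $\phi(W_w^{(2)}\phi(W_w^{(1)}[a_s;a_s\odot w_n;w_n]))$ and sums the weighted $a_s$ within each of several disjoint time windows. These sums and $w_n$ enter an $L$-layer MLP with matrices $W_1,\dots,W_L$ and a linear output. The activation $\phi$ is $c_\phi$-Lipschitz with $\phi(0)=0$.

### 3.3 Loss Functions

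Let $p_n$ be the softmax probability of node $n$ within its layer $j$, and let $\ell_j=-\log p_{n^j(y)}$. Define

$$D_j=2B_{\mathcal M}+\log N_j,\qquad \Xi=\sum_{j=1}^H(D_j+2),$$

so that $0\le\ell_j\le D_j$.

The rectified label $z^j(u,y)$ equals $1$ if $y$ maximizes $\hat\eta(u)$ among the items below $n^j(y)$, and $0$ otherwise. Ties are broken by a fixed order. The label $z^{j*}$ is defined in the same way from $\eta$. The risks are

$$R(f)=\mathbb E\sum_jz^j\ell_j,\qquad R^*(f)=\mathbb E\sum_jz^{j*}\ell_j,$$

and $R_S$ is the empirical version of $R$.

For sampled softmax, nodes $n_1,\dots,n_M$ are drawn i.i.d. from a distribution $Q^j=(q_n)$ on layer $j$, with $q_n>0$ for all $n\ne n^j(y)$. The loss is

$$
\widehat{\mathcal L}_j=z^j\log\Big(1+\sum_{s=1}^M\frac{e^{f(u,n_s)-f(u,n^j(y))}}{Mq_{n_s}}\Big).
$$

Draws are independent across instances. They may be dependent across layers, as in tree-based sampling.

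## 4 Generalization Analysis

We treat model complexity, sampling bias and probability estimation in turn, and then combine them. In this section the tree is fixed. All proofs are in Appendix A.

### 4.1 Complexity of the Rectified Loss

**Definition 1 (Node Complexity).** Let $\mathcal G=\{f(\cdot,n):f\in\mathcal M,\ n\text{ a node}\}$. The model has node complexity $\Lambda$ if, for all $k$ and all $u_1,\dots,u_k$,

$$\mathbb E\sup_{g\in\mathcal G}\Big|\sum_{i=1}^k\sigma_ig(u_i)\Big|\le\Lambda\sqrt k .$$

We assume this property throughout. It concerns one node at a time, so for DIN it does not involve $|\mathcal Y|$.

**Lemma 1 (Node Complexity of DIN).** Suppose $\|a_s\|_2\le B_a$ and $\|w_n\|_2\le B_0$. Suppose also that the rows of the MLP and attention matrices have $\ell_1$ norm at most $B_1$ and $B_2$, respectively. Then one may take

$$\Lambda=2\sqrt L\,c_\phi^{L-1}B_1^L\,(B_0+KB_{w_1}+KB_{w_2}),$$

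where $B_{w_1}=c_\phi^2B_2^2B_a^2$ and $B_{w_2}=c_\phi^2B_0B_2^2(B_a^2+B_a)$.

Row norms are what the peeling argument in [1] uses. If column norms are bounded instead, the lemma applies after multiplying $B_1$ and $B_2$ by the largest layer width.

The next lemma is the main technical result.

**Lemma 2 (Complexity of the Normalizer).** Fix $u_1,\dots,u_m$, let $\rho=\min\{N,e^{2B_{\mathcal M}}\}$, and let

$$F=\Big\{\Big(\log\frac1N\sum_{n=1}^Ne^{g_n(u_i)}\Big)_{i\le m}:g_1,\dots,g_N\in\mathcal G\Big\}.$$

Then $\mathfrak r(F)\le\kappa(N)\Lambda\sqrt m$, where

$$\kappa(N)=\min\Big\{2\rho,\ C\sqrt\rho\,\log^{5/2}\big(\rho(\Lambda+2)\big)\Big\}.$$

For general $\mathcal G$, the factor $\kappa(N)$ cannot be replaced by $o(\sqrt\rho/\log\rho)$.

The rest of the loss is the score of the positive node. Its complexity depends on how often each node has a positive rectified label. For a node $n$ in layer $j\ge1$, define

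$$
\mu_n=\mathbb P\big(n^j(y)=n,\ z^j=1\big),\qquad \Phi_m=\sum_n\min\Big\{\mu_n,\sqrt{\mu_n/m}\Big\}.
$$

**Lemma 3.** The expected uniform gap satisfies

$$
\mathbb E\sup_{f\in\mathcal M}\big(R(f)-R_S(f)\big)\le\Gamma_m:=2\Lambda\Big(\Phi_m+\frac1{\sqrt m}\sum_{j=1}^H\kappa(N_j)\Big).
$$

### 4.2 Bias from Negative Sampling

For $n\sim Q^j$, let $\chi_j^2=\operatorname{Var}(p_n/q_n)/(\mathbb E[p_n/q_n])^2$. Define

$$\beta_j(u,y)=z^j\min\Big\{D_{KL}(Q^j\|P^j),\ \frac{\chi_j^2\,\ell_j}{M}\Big\}.$$

**Lemma 4.** For every instance, with expectations over the negatives,

$$z^j\ell_j\le\mathbb E\widehat{\mathcal L}_j+\beta_j,\qquad\mathbb E\widehat{\mathcal L}_j^{\,2}\le(D_j+2)^2.$$

### 4.3 Error from Estimated Labels

Let $\Delta_j=\mathbb E[z^{j*}-z^j]$. This is a signed difference, whereas $g(\epsilon)$ bounds $\sum_j\mathbb E|z^{j*}-z^j|$.

**Lemma 5.** For every $f\in\mathcal M$,

$$0\le R^*(f)-R(f)\le\sum_jD_j\Delta_j,\qquad 0\le\Delta_j\le\mathbb E\|\hat\eta(u)-\eta(u)\|_1.$$

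The distinction matters near ties, where a tiny estimation error can change many labels. The perturbation experiment in [1] reports that about 3–6% of labels change at noise level $10^{-7}$. By Lemma 5, such changes nearly cancel in the risk.

### 4.4 The Generalization Bound

**Theorem 1.** Let $\hat f\in\mathcal M$ and the samplers be chosen from $S$ in any way, and then draw the negatives. With probability at least $1-\delta$,

$$
\begin{aligned}
R^*(\hat f)\le{}&\frac1m\sum_{i=1}^m\sum_{j=1}^H\widehat{\mathcal L}_j(u_i,y_i)+\sum_{j=1}^HD_j\Delta_j+\frac1m\sum_{i=1}^m\sum_{j=1}^H\beta_j(u_i,y_i)\\
&+\Gamma_m+3\Xi\sqrt{\frac{\log(2/\delta)}m}.
\end{aligned}\tag{3}
$$

**Corollary 1.** Let $\theta=(B_{\mathcal M}+\log(\Lambda+2))^{5/2}$.

1. For every distribution, $\Gamma_m\le C\Lambda\theta\sqrt{|\mathcal Y|/m}$. If $|\mathcal Y|\ge H^2e^{4B_{\mathcal M}}$, then $\Gamma_m\le14\Lambda\sqrt{|\mathcal Y|/m}$.
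2. If the $r$-th most popular item has probability at most $Ar^{-s}$, where $1<s<2$, then
$$\Gamma_m\le C_{A,s}\,\Lambda H\big(m^{-(1-1/s)}+\theta e^{B_{\mathcal M}}m^{-1/2}\big).$$

We compare (3) with (1) term by term.

- The label term is at most $g(\epsilon)(2B_{\mathcal M}+\log|\mathcal Y|)$. It tends to zero as $\hat\eta\to\eta$ without any stability assumption.
- On each instance, the sampling term is at most the KL divergence. For a given model and sampler, it is also $O(1/M)$.
- The complexity term is smaller by a factor of order $|\mathcal Y|$ for a fixed architecture and fixed norm bounds. Under power-law popularity, a sample size polylogarithmic in $|\mathcal Y|$ makes the last two terms of (3) small.

The coefficient $\Xi$ has the order obtained by summing Lemma 2 of [1] over the layers. Theorem 4 of [1] displays $\log|\mathcal Y|$ in place of $\sum_j\log N_j$. For fixed $\delta$, the difference is absorbed by $\sqrt{|\mathcal Y|/m}$.

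Theorem 1 allows model-dependent samplers. The next result covers negatives that are drawn once and reused in training.

**Proposition 1.** Suppose the samplers are fixed functions of $(u,y)$. With probability at least $1-\delta$, inequality (3) holds simultaneously for all $f\in\mathcal M$ after two changes: the average of $\beta_j$ is replaced by its expectation, and $\Gamma_m$ is replaced by

$$20\Lambda\sqrt{\min\{M+1,|\mathcal Y|\}\,|\mathcal Y|/m}.$$

## 5 Optimality Analysis

### 5.1 Lower Bound for Every Distribution

**Theorem 2.** Let $b>0$, and suppose $\mathcal M$ contains $f_E(u,n)=b\,\mathbf 1[n\in E]$ for every set $E$ of nodes. Then, for every tree, every $\mathbb P$ and $\hat\eta$, and every $m\ge2$,

$$
\frac b4\Big(\Phi_m-\frac{2H}{\sqrt m}\Big)\le\mathbb E\sup_{f\in\mathcal M}\big(R(f)-R_S(f)\big)\le2\Lambda\Big(\Phi_m+\frac{C\theta e^{B_{\mathcal M}}H}{\sqrt m}\Big).
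$$

If the item marginal is uniform and $m\ge|\mathcal Y|\ge2^{12}$, the left side is at least $\frac b8\sqrt{|\mathcal Y|/m}$.

DIN with ReLU satisfies the hypothesis with $b=B_0B_1^L$. Set $w_n=B_0e_1\mathbf 1[n\in E]$ and pass this coordinate along a single path with weights $B_1$.

If $\hat\eta=\eta$ and $Q^j$ is the softmax distribution restricted to the negatives, then $\Delta_j=\beta_j=0$ and $\widehat{\mathcal L}_j=z^j\ell_j$. The label and sampling terms therefore cannot compensate for a smaller complexity term in (3).

### 5.2 Learned Tree Index

DTR updates $\pi$ from the training sample while keeping the shape of the tree. A guarantee for arbitrary updates must be uniform in $\pi$.

**Theorem 3.**

1. Theorem 1 remains valid when $\pi$ is chosen from $S$, provided $\log(2/\delta)$ is replaced by $\log(2|\mathcal Y|!/\delta)$ and all terms are evaluated at the chosen $\pi$. Moreover,
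$$\mathbb E\sup_{\pi,f}(R-R_S)\le C\big(\Lambda\theta+\Xi\sqrt{\log|\mathcal Y|}\big)\sqrt{|\mathcal Y|/m}.$$
2. Let $|\mathcal Y|=B^H$, $H\ge4$, $m\ge|\mathcal Y|\log|\mathcal Y|$, and $0\in\mathcal M$. There are $\mathbb P$ and $\hat\eta$, with $\Delta_j=0$ for all $j$ and $\pi$, such that
$$\mathbb E\sup_{\pi,f}(R-R_S)\ge c_0H\log^{3/2}|\mathcal Y|\,\sqrt{|\mathcal Y|/m}.$$

In this range, for fixed $\Lambda$ and $B_{\mathcal M}$, the worst-case gap with a learned tree is therefore

$$\Theta\Big(\frac{\log^{5/2}|\mathcal Y|}{\log B}\sqrt{\frac{|\mathcal Y|}m}\Big).$$

Both [1] and [9] argue from upper bounds that more branches improve generalization. Theorems 2 and 3 quantify this effect for the worst-case gap of the DTR loss. With a fixed tree, $B$ changes it by at most a constant factor. With a learned tree, it is proportional to $1/\log B$.

## 6 Conclusion

We have shown that the uniform generalization gap of DTR is governed by the frequencies of its rectified labels, and we have found its worst-case order for both fixed and learned trees. The sampling and label terms are explicit and vanish in the appropriate limits. The upper and lower bounds match for fixed norm constraints, but we do not claim optimal dependence on those constraints. The lower bounds concern uniform convergence, so a particular training algorithm may do better.

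## Appendix A: Proofs

The standard results (F1)–(F7) are stated in Appendix B.

### A.1 Proof of Lemma 1

Put $p=L+1$, and for $V\subset\mathbb R^k$ let $[V]=(\mathbb E\sup_{v\in V}|\langle\sigma,v\rangle|^p)^{1/p}$. This quantity is subadditive under sums, satisfies $[\bigcup_rV_r]^p\le\sum_r[V_r]^p$, and is unchanged by taking the absolutely convex hull.

Apply (F1) with $\Psi(x)=x_+^p$ to both signs. It shows that coordinatewise $c_\phi$-Lipschitz maps fixing zero multiply $[V]$ by at most $2^{1/p}c_\phi$. Peeling the MLP and separating its input coordinates gives

$$
[\mathcal G]\le2^{(L-1)/p}c_\phi^{L-1}B_1^L\Big(B_0\sqrt{Lk}+\sum_{s=1}^K\Big[\bigcup_rV_{s,r}\Big]\Big).
$$

Here $V_{s,r}$ consists of the values, on $u_1,\dots,u_k$, of the $s$-th attention weight times the $r$-th coordinate of $a_s$. The term $B_0\sqrt{Lk}$ follows from (F7), because $w_n$ does not depend on $i$.

Fix $s$ and $r$, and let $x_i$ be the embedding $a_s$ of user $u_i$. The map $t\mapsto x_{ir}\phi(t/x_{ir})$, taken as zero when $x_{ir}=0$, is $c_\phi$-Lipschitz and fixes zero. We may therefore peel both attention layers, at a cost of $2^{2/p}c_\phi^2B_2^2$.

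What remains is $x_{ir}$ times one coordinate of $[x_i;x_i\odot w;w]$. The supremum of the absolute Rademacher sum over this class is at most

$$(1+B_0)\Big\|\sum_i\sigma_ix_{ir}x_i\Big\|_2+B_0\Big|\sum_i\sigma_ix_{ir}\Big|.$$

By (F7),

$$[V_{s,r}]\le2^{2/p}c_\phi^2B_2^2\sqrt L\,(B_a+B_0B_a+B_0)\Big(\sum_ix_{ir}^2\Big)^{1/2}.$$

Since $p\ge2$, the $\ell_p$ norm over $r$ of the last factor is at most $B_a\sqrt k$. The powers of two multiply to $2^{(L+1)/p}=2$, which proves the lemma. ∎

### A.2 Proof of Lemma 2

Call a finite set an *$(\varepsilon,\alpha)$-net* of $V\subset\mathbb R^m$ if every $v\in V$ is within $\varepsilon$ of some member on all but at most $\alpha m$ coordinates. Let $\mathcal E(V,\varepsilon,\alpha)$ be the logarithm of the smallest size of such a net. If $V$ lies in a cube, we take its nets in the same cube.

Allowing exceptional coordinates removes $m$ from the entropy. The following lemma controls their contribution.

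**Lemma 6 (Clipping).** Let $A\ge1$ and $V\subset[-A,A]^m$. Suppose that $\mathfrak r(V|_I)\le A\sqrt{|I|}$ for all $I\subset[m]$, and that $\mathcal E(V,\varepsilon,\alpha)\le A\varepsilon^{-5}\alpha^{-1/2}$ for all $\varepsilon,\alpha\in(0,1]$.

Fix $\alpha\in(0,1]$. Assign to each $v$ an approximating center $c(v)$ in a smallest $(1,\alpha)$-net, and let $\tilde v$ be $v$ clipped coordinatewise to $[c(v)-3,c(v)+3]$. Then, for any 1-Lipschitz maps $\psi_i$ acting coordinatewise,

$$\mathfrak r\{\psi(v)-\psi(\tilde v):v\in V\}\le CA^2\alpha^{1/4}\sqrt m .$$

*Proof.* Put $\varepsilon_s=(s+1)^{-2}$, $\alpha_s=2^{-s}\alpha$ and $\tau_s=\sum_{r=1}^s(\varepsilon_{r-1}+\varepsilon_r)$. Then $\tau_s+\varepsilon_s<3$. Let $c^s$ be a center of $v$ in a smallest $(\varepsilon_s,\alpha_s)$-net, with $c^0=c(v)$.

For $s\ge1$, let $I_s$ be the set of coordinates $i$ for which $s$ is the first index with $|c^s_i-c^0_i|>\tau_s$. If $i\in I_s$, then $|c_i^s-c_i^{s-1}|>\varepsilon_{s-1}+\varepsilon_s$. Thus $i$ is exceptional for $c^s$ or for $c^{s-1}$, and $|I_s|\le3\alpha_sm$.

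Choose $s_*$ with $\alpha_{s_*}m<1$, so that $c^{s_*}$ has no exceptional coordinate. Outside $I_1\cup\dots\cup I_{s_*}$ we have $|v_i-c_i^0|<3$, and hence $v_i=\tilde v_i$. Therefore

$$\psi(v)-\psi(\tilde v)=\sum_{s=1}^{s_*}\mathbf 1_{I_s}\big(\psi(v)-\psi(\tilde v)\big).$$

Fix a tuple $(c^0,\dots,c^s)$ that occurs. It determines $I_s$, and the $s$-th summand is then a coordinatewise 2-Lipschitz function of $v|_{I_s}$. By (F1), its complexity is at most $2A\sqrt{3\alpha_sm}$. Its Euclidean norm obeys the same bound.

The logarithm of the number of tuples is at most $A(s+1)^{11}\alpha_s^{-1/2}$. By (F3), the $s$-th summand has complexity at most $CA^{3/2}(s+1)^{11/2}\alpha_s^{1/4}\sqrt m$. Summing over $s$ proves the claim. ∎

We now prove Lemma 2. Let $T\subset\mathbb R^m$ be the restriction of $\mathcal G$ to the given users.

**Step 1: a crude bound.** For every $I\subset[m]$,

$$\mathfrak r(F|_I)\le2\rho\Lambda\sqrt{|I|}.\tag{4}$$

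If $\rho=N$, this follows from (F2), because log-sum-exp is 1-Lipschitz in $\ell_2$. If $\rho=e^{2B_{\mathcal M}}$, remove the logarithm by (F1), the average by convexity, and the exponential by (F1). Each contraction costs $e^{B_{\mathcal M}}$.

This proves the first bound in $\kappa$. Definition 1 with $k=1$ gives $|g|\le\Lambda$. Since $\kappa$ increases with $\rho$, we may assume $B_{\mathcal M}\le\Lambda$. We may also assume $\Lambda\ge2$, because otherwise $\rho\le e^4$ and (4) suffices. Put $\lambda=\log(\rho\Lambda)$.

**Step 2: nets.** For $0<\varepsilon\le\Lambda$, $\alpha\in(0,1]$ and $\varepsilon'=\min\{\varepsilon,1\}$, we claim that

$$
\mathcal E(T,\varepsilon,\alpha)\le C\frac{\Lambda^2}{\varepsilon^2}\log^2\frac{\Lambda}{\varepsilon'\alpha},\qquad
\mathcal E(F,\varepsilon,\alpha)\le C\frac{\rho\Lambda^2}{(\varepsilon\varepsilon')^2}\log^3\frac{\rho\Lambda}{\varepsilon'\alpha}.\tag{5}
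$$

If $\mathcal G$ shatters $k$ points with margin $\gamma$, then $k\gamma\le\Lambda\sqrt k$. Hence (F4) applies.

Take a maximal subset of $T$ in which every two members differ by more than $\varepsilon$ on more than $\alpha m$ coordinates. It is a finite $(\varepsilon,\alpha)$-net. Let its size be $e^x$, which we may assume is at least $2$.

Draw $\lceil2x/\alpha\rceil$ coordinates independently and uniformly. A given pair is within $\varepsilon$ on all of them with probability at most $e^{-2x}$, so some draw separates every pair. Applying (F4) at radius $\varepsilon/2$ gives

$$x\le C(\Lambda/\varepsilon)^2\log^2\big(Cx\Lambda/(\varepsilon'\alpha)\big).$$

Solving for $x$ yields the first bound in (5).

Now let $v\in F$ be generated by $t^1,\dots,t^N\in T$. If $\rho=N$, keep all $k=N$ vectors. Otherwise sample $k=\lceil C\rho\log(4/\alpha)/\varepsilon'^2\rceil$ of them uniformly with replacement.

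For each $i$, the sampled variables $e^{t_i^n-v_i}$ lie in $[0,\rho]$ and have mean $1$. By the multiplicative Chernoff bound, the logarithm of their average exceeds $\varepsilon/2$ in absolute value with probability at most $\alpha/2$. Some draw therefore has at most $\alpha m/2$ such coordinates.

Replace each retained vector by its center in an $(\varepsilon/2,\alpha/(2k))$-net of $T$. Log-sum-exp is 1-Lipschitz in the sup norm, so

$$\mathcal E(F,\varepsilon,\alpha)\le k\,\mathcal E\big(T,\varepsilon/2,\alpha/(2k)\big).$$

This gives the second bound in (5).

By (4) and (5), Lemma 6 applies to both $T$ and $F$ with $A=C(\rho\Lambda)^3$. Fix $\alpha=c_0(\rho\Lambda)^{-28}$. For small enough $c_0$, the bound of Lemma 6 is at most $\sqrt m/\rho$, and $\alpha\le\min\{1/\rho,1/(4\Lambda^2)\}$. The logarithms of the numbers of centers are at most $C\Lambda^2\lambda^2$ for $T$ and $C\rho\Lambda^2\lambda^3$ for $F$.

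**Step 3: a bound for one node.** Fix $a\in\mathbb R^m$ and put $h_i(x)=\min\{e^{x-a_i},1\}$. We construct random variables $X_1$ and $X_2\ge0$, with $\mathbb EX_1\le\sqrt m/\rho$ and $\mathbb EX_2\le C\Lambda\lambda$, such that

$$
\langle\sigma,h(t)\rangle\le X_1+X_2\sqrt{e\|h(t)\|_1+2m/\rho}\qquad\text{for all }t\in T.\tag{6}
$$

Let $X_1=\sup_t\langle\sigma,h(t)-h(\tilde t)\rangle$. Each $h_i$ is 1-Lipschitz, so Lemma 6 gives the bound on $\mathbb EX_1$.

For a center $c$ of $T$, put $s(c)^2=\|h(c)\|_1+m/\rho$. On $[c_i-3,c_i+3]$, both $h_i$ and its Lipschitz constant are at most $e^3h_i(c_i)$. Apply (F1), write $h_i(c_i)=\int_0^1\mathbf 1[h_i(c_i)>x]\,dx$, and use Definition 1 and Jensen's inequality:

$$
\begin{aligned}
\mathfrak r\{h(\tilde t):c(t)=c\}&\le e^3\,\mathbb E\sup_{t\in T}\sum_i\sigma_ih_i(c_i)t_i\\
&\le e^3\Lambda\int_0^1\sqrt{\#\{i:h_i(c_i)>x\}}\,dx\le e^3\Lambda\,s(c).
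\end{aligned}
$$

Also $\|h(\tilde t)\|_2^2\le\|h(\tilde t)\|_1\le e^3s(c)^2$. Let $X_2$ be the supremum of $\langle\sigma,\cdot\rangle$ over zero and all vectors $h(\tilde t)/s(c(t))$. Applying (F3) to the union over centers gives $\mathbb EX_2\le C\Lambda\lambda$.

Finally, $h_i(c_i)\le e\,h_i(t_i)$ on all but at most $\alpha m\le m/\rho$ coordinates. Hence $s(c(t))^2\le e\|h(t)\|_1+2m/\rho$, and (6) follows.

**Step 4: averaging over nodes.** Fix a center $c$ of $F$, and apply Step 3 with $a_i=c_i+3+\log\rho$. For $v$ with $c(v)=c$, generated by $t^1,\dots,t^N$, define

$$\omega_i=\frac{e^3\rho}N\sum_nh_i(t^n_i)=\frac1N\sum_n\min\{e^{t_i^n-c_i},e^3\rho\}.$$

If no term is truncated, then $\log\omega_i=v_i-c_i$. If some term is truncated, then $v_i-c_i\ge\log\omega_i\ge3$. Indeed, when $\rho=N$ that term alone contributes $e^3$, and when $\rho=e^{2B_{\mathcal M}}$ every term is at least $e^3$. In all cases, $\tilde v_i-c_i$ equals $\log\omega_i$ clipped to $[-3,3]$, which is an $e^3$-Lipschitz function of $\omega_i$.

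We have $\omega_i\le e$ on all but at most $\alpha m$ coordinates, and $\omega_i\le e^3\rho$ everywhere. Thus $N^{-1}\sum_n\|h(t^n)\|_1\le2m/\rho$. Averaging (6) over $n$ and using concavity gives

$$\langle\sigma,\omega\rangle\le e^3\rho\Big(X_1+X_2\sqrt{(2e+2)m/\rho}\Big).$$

By (F1), $\mathfrak r\{\tilde v-c:c(v)=c\}\le C\Lambda\lambda\sqrt{\rho m}$. These vectors have norm at most $3\sqrt m$, so (F3) yields

$$\mathfrak r\{\tilde v-c(v):v\in F\}\le C\Lambda\lambda^{3/2}\sqrt{\rho m}.\tag{7}$$

**Step 5: the centers.** For $1\le2^s\le\Lambda$, let $c^s(v)$ be a center of $v$ in a smallest $(2^s,\alpha)$-net, with $c^0=c$. At the first $s$ with $2^s>\Lambda$, put $c^s=0$. Then

$$\|v-c^s(v)\|_2^2\le(4^s+4\Lambda^2\alpha)m\le2\cdot4^sm.$$

By (5), the logarithm of the number of possible differences $c^s(v)-c^{s+1}(v)$ is at most $C\rho\Lambda^24^{-s}\lambda^3$. By (F3), each scale contributes at most $C\Lambda\lambda^{3/2}\sqrt{\rho m}$. There are at most $C\lambda$ scales, so

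$$\mathfrak r\{c(v):v\in F\}\le C\Lambda\lambda^{5/2}\sqrt{\rho m}.\tag{8}$$

Write $v=(v-\tilde v)+(\tilde v-c(v))+c(v)$. Lemma 6, (7) and (8) prove the upper bound.

**Step 6: sharpness.** Let $\rho\ge2$ be an integer dividing both $N$ and $m$. Take $B_{\mathcal M}=\frac12\log\rho$, $\mathcal U=[\rho]$, and

$$\mathcal G=\{u\mapsto B_{\mathcal M}(2\cdot\mathbf 1[u=r]-1):0\le r\le\rho\}.$$

Bounding the maximum over $r$ by a Euclidean norm shows that $\Lambda=3B_{\mathcal M}$ is valid.

For $E\subset[\rho]$, assign $N/\rho$ nodes to each $r\in E$ and the remaining nodes to $r=0$. The normalizer is then $-B_{\mathcal M}+\log(2-1/\rho)\mathbf 1[u\in E]$. If each user appears $m/\rho$ times, Khintchine's inequality gives

$$\mathfrak r(F)\ge c_0\sqrt{\rho m}\ge c_1\frac{\sqrt\rho}{\log\rho}\,\Lambda\sqrt m.\qquad∎$$

### A.3 Proof of Lemma 3

By symmetrization, the expected gap is at most $2/m$ times the expected Rademacher supremum of the losses. Write

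$$\ell_j=\log N_j+\log\Big(\frac1{N_j}\sum_ne^{f(u,n)}\Big)-f(u,n^j(y)),$$

and restrict attention to the instances with $z^j=1$.

The first term does not depend on $f$ and contributes zero. The second contributes at most $\kappa(N_j)\Lambda\sqrt m$ by Lemma 2.

For the third, group the instances by their positive node. If node $n$ has $m_n$ instances, Definition 1 bounds the contribution by $\Lambda\sum_n\sqrt{m_n}$. Since $m_n$ is a nonnegative integer with mean $m\mu_n$, we have $\mathbb E\sqrt{m_n}\le\min\{m\mu_n,\sqrt{m\mu_n}\}$. Summing over layers proves the lemma. ∎

### A.4 Proof of Lemma 4

We may assume $z^j=1$. Let $p=p_{n^j(y)}$, let $\bar w$ be the average of the ratios $p_{n_s}/q_{n_s}$, and let $X=p+\bar w$. Then $\widehat{\mathcal L}_j=\ell_j+\log X$. The mean $\nu=\mathbb E\bar w$ equals $1$ if $Q^j$ can draw the positive node, and $1-p$ otherwise.

Dropping $p$ and applying Jensen's inequality gives $\mathbb E[-\log X]\le D_{KL}(Q^j\|P^j)$, as in [1].

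For the other bound, put $X'=p+(1-p)\bar w/\nu$. Then $p\le X'\le X$, $\mathbb EX'=1$, and $\operatorname{Var}X'=(1-p)^2\chi_j^2/M$. The function

$$\frac{x-1-\log x}{(x-1)^2}=\int_0^1\frac{s\,ds}{1+s(x-1)}$$

is decreasing in $x$. Hence

$$\mathbb E[-\log X]\le\mathbb E[X'-1-\log X']\le(p-1-\log p)\frac{\chi_j^2}M\le\frac{\ell_j\chi_j^2}M.$$

Finally, $0\le\widehat{\mathcal L}_j\le D_j+(\log X)_+$ and $\mathbb E(\log X)_+^2\le\mathbb EX\le2$. This gives the second-moment bound. ∎

### A.5 Proof of Lemma 5

Fix $u$ and a node $n$ in layer $j$. Let $y^*$ and $\hat y$ be the items below $n$ selected by $\eta$ and $\hat\eta$. Then

$$\mathbb E\big[(z^{j*}-z^j)\mathbf 1[n^j(y)=n]\mid u\big]=\eta_{y^*}-\eta_{\hat y}\ge0.$$

The loss $\ell_j\in[0,D_j]$ is the same for all items below $n$. Multiplying by it, summing over nodes and layers, and averaging over $u$ proves the first claim.

If $y^*\ne\hat y$, the inequality $\hat\eta_{\hat y}\ge\hat\eta_{y^*}$ gives

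$$\eta_{y^*}-\eta_{\hat y}\le|\eta_{y^*}-\hat\eta_{y^*}|+|\hat\eta_{\hat y}-\eta_{\hat y}|.$$

The subtrees of one layer are disjoint, so summing proves the second claim. ∎

### A.6 Proofs of Theorem 1 and Corollary 1

The full loss lies in $[0,\Xi]$. By Lemma 3 and McDiarmid's inequality, with probability at least $1-\delta/2$,

$$\sup_f(R-R_S)\le\Gamma_m+\Xi\sqrt{\log(2/\delta)/(2m)}.\tag{9}$$

Condition on $S$, $\hat f$ and the samplers. The variables $\sum_j\widehat{\mathcal L}_j(u_i,y_i)$ are independent and nonnegative. By Lemma 4 and Minkowski's inequality, their second moments are at most $\Xi^2$. By (F5) and Lemma 4, with probability at least $1-\delta/2$,

$$R_S(\hat f)\le\frac1m\sum_{i,j}(\widehat{\mathcal L}_j+\beta_j)(u_i,y_i)+\Xi\sqrt{2\log(2/\delta)/m}.$$

Combining this with (9) and Lemma 5 proves Theorem 1.

For the corollary, $\sum_n\mu_n\le1$ within each layer. Cauchy–Schwarz and (2) give $\Phi_m\le5\sqrt{|\mathcal Y|/m}$. Moreover,

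$$\kappa(N_j)\le C\theta\min\{\sqrt{N_j},e^{B_{\mathcal M}}\},\qquad\kappa(N_j)\le2e^{2B_{\mathcal M}}.\tag{10}$$

These inequalities prove the first part.

The map $x\mapsto\min\{x,\sqrt{x/m}\}$ is increasing and subadditive. Each layer therefore contributes at most $\sum_r\min\{Ar^{-s},\sqrt{Ar^{-s}/m}\}$ to $\Phi_m$. Splitting this sum at $r=m^{1/s}$ bounds it by $C_{A,s}m^{1/s-1}$. Together with (10), this proves the second part. ∎

### A.7 Proof of Proposition 1

Regard the negatives as part of each i.i.d. instance. Let $\widehat{\mathcal L}(f)$ be the sampled loss summed over layers, and write

$$\widehat{\mathcal L}(f)=\widehat{\mathcal L}(0)+\big(\widehat{\mathcal L}(f)-\widehat{\mathcal L}(0)\big).$$

By Lemma 4 and (F5), with probability at least $1-\delta/2$, the mean of the first term exceeds its empirical average by at most $\Xi\sqrt{2\log(2/\delta)/m}$.

In layer $j$, an instance involves at most $M'=\min\{M+1,|\mathcal Y|\}$ distinct nodes. The gradient with respect to their scores is zero, or a probability vector minus a coordinate vector. Its $\ell_2$ norm is at most $\sqrt2$ and its $\ell_1$ norm is at most $2$.

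If node $n$ occurs in $k_n$ instances, (F2) bounds the Rademacher supremum of this layer by $2\Lambda\sum_n\sqrt{k_n}\le2\Lambda\sqrt{N_jM'm}$. By symmetrization and (2), the expected uniform gap of the second term is at most $20\Lambda\sqrt{M'|\mathcal Y|/m}$.

That term lies in $[-2HB_{\mathcal M},2HB_{\mathcal M}]\subset[-\Xi,\Xi]$. McDiarmid's inequality at level $\delta/2$ adds at most $\Xi\sqrt{2\log(2/\delta)/m}$. Lemmas 4 and 5 complete the proof. ∎

### A.8 Proof of Theorem 2

The upper bound follows from Lemma 3 and (10).

For the lower bound, let $\hat\mu_n=m_n/m$, and let $d_j$ be the sum of $\hat\mu_n-\mu_n$ over layer $j$. Choose $E=\{n:\hat\mu_n>\mu_n\}$. The logarithm of the softmax denominator of $f_E$ in layer $j$ is $\log N_j+\zeta_j$, where $\zeta_j\in[0,b]$ does not depend on $u$. Thus

$$R(f_E)-R_S(f_E)=b\sum_n(\hat\mu_n-\mu_n)_+-\sum_jd_j(\log N_j+\zeta_j).$$

Each $d_j$ is a centered average of $m$ independent Bernoulli variables. Hence $\mathbb Ed_j=0$ and $\mathbb E[d_j\zeta_j]\le b\,\mathbb E(d_j)_+\le b/(4\sqrt m)$.

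If $\mu_n\le1/2$, then (F6) gives $\mathbb E(\hat\mu_n-\mu_n)_+\ge\frac14\min\{\mu_n,\sqrt{\mu_n/m}\}$. At most one node per layer has $\mu_n>1/2$, and it contributes at most $1/\sqrt m$ to $\Phi_m$. Summing these estimates proves the lower bound.

Finally, $z^H=1$ always. For a uniform item marginal and $m\ge|\mathcal Y|$, the leaves alone give $\Phi_m\ge\sqrt{|\mathcal Y|/m}$. Also $2H\le\sqrt{|\mathcal Y|}/2$ when $|\mathcal Y|\ge2^{12}$. ∎

### A.9 Proof of Theorem 3

**Upper bound.** Apply (9) to each of the $|\mathcal Y|!$ mappings, with $\delta$ replaced by $\delta/|\mathcal Y|!$. The rest of the proof of Theorem 1 is unchanged. Integrating the tail and using Corollary 1 gives the bound in expectation.

**Construction.** Let $j_0=\lfloor H/2\rfloor$, $N=B^{j_0}$ and $J=\lfloor B/2\rfloor^2B^{H-j_0-2}$. Then $|\mathcal Y|/9\le JN\le|\mathcal Y|/4$. Below the first $\lfloor B/2\rfloor$ children of each node in layer $j_0$, choose $J$ disjoint pairs of sibling leaves. Below its other children, choose $J$ further leaves.

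Form $J$ groups of items, each with $N$ *anchors*, $N$ *blockers* and $N$ *movable* items. In each of the $N$ subtrees, the $g$-th pair holds one anchor and one movable item of group $g$, and the $g$-th further leaf holds a blocker of that group. All remaining items have probability zero. We fix the positions of all items except the movable ones. A mapping is then a choice, for each group, of a matching between anchors and movable items.

A user is a pair $u=(g,\xi)$. The group $g$ is uniform, and $\xi$ assigns independent uniform signs to its movable items. Let $\eta(u)$ be uniform on the $3N$ items of group $g$. Let $\hat\eta(u)$ be an arbitrarily small perturbation of $\eta(u)$ that ranks items in this order:

1. the blockers of group $g$;
2. its movable items with sign $+1$;
3. its anchors;
4. its movable items with sign $-1$;
5. all other items.

In any subtree, a maximizer of $\hat\eta$ also maximizes $\eta$. Hence $\Delta_j=0$ for every mapping.

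**Reduction to a matching problem.** Take $f=0$, so that $\ell_j=j\log B$. The labels of a blocker do not depend on the matching. For an item in a pair, the blocker forces $z^j=0$ for $j\le j_0$. For $j_0<j<H$, the label $z^j$ indicates whether the item outranks its partner. For a movable item, this depends only on its own sign.

Up to a term independent of the matching, the loss is therefore

$$-\frac{\Theta_0}2\,\mathbf 1[y\text{ is an anchor}]\,\xi(\text{partner of }y),\qquad\Theta_0=\log B\sum_{j_0<j<H}j\ge\frac{H\log|\mathcal Y|}8.$$

This expression has mean zero. For an anchor $a$ and a movable item $v$ of the same group, put $X_{a,v}=\sum_{i:y_i=a}\xi_i(v)$. Then

$$\mathbb E\sup_{\pi,f}(R-R_S)\ge\frac{\Theta_0}{2m}\,\mathbb E\max_{\text{matchings}}\sum_aX_{a,\text{partner}(a)}.\tag{11}$$

Given $y_1,\dots,y_m$, the variables $X_{a,v}$ are independent. Each is a sum of $m_a$ signs, where $m_a=\#\{i:y_i=a\}$.

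**Greedy matching.** We use the standard fact that the maximum $Z$ of $k\ge2$ independent sums of $n\ge1$ signs satisfies

$$\mathbb EZ\ge c_0\min\{n,\sqrt{n\log k}\}.\tag{12}$$

To verify it, note that by Paley–Zygmund and symmetry, a sum of $l$ signs is at least $\sqrt l/2$ with probability at least some $c_1\in(0,1/2)$. Split each sum into $q=\min\{n,\lceil\log k/\log(1/c_1)\rceil\}$ nearly equal blocks. The sum is then at least $\sqrt{nq}/4$ with probability at least $c_1^q\ge c_1/k$. Hence $\mathbb EZ_+\ge(1-e^{-c_1})\sqrt{nq}/4$. Independence and symmetry give $\mathbb EZ_-\le\frac12\mathbb EZ_+$, and (12) follows.

Process the anchors of each group in order, giving each the remaining movable item with the largest $X_{a,v}$. Given the $y_i$, the set of remaining items is independent of the current anchor's variables. Every anchor therefore has nonnegative expected gain. At least $JN/2\ge|\mathcal Y|/18$ anchors have at least $N/2\ge2$ choices, and $\log(N/2)\ge c_0\log|\mathcal Y|$.

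Each $m_a$ is binomial with mean at least $m/|\mathcal Y|\ge\log|\mathcal Y|>1$. By Paley–Zygmund, it is at least half its mean with probability at least $1/8$. By (12), each of these anchors gains at least $c_0\sqrt{m\log|\mathcal Y|/|\mathcal Y|}$ in expectation.

The expected maximum in (11) is thus at least $c_0\sqrt{m|\mathcal Y|\log|\mathcal Y|}$, which proves the theorem. ∎

## Appendix B: Auxiliary Results

**(F1) Contraction** [20, Theorem 4.12 and its proof]. If each $\psi_i$ is 1-Lipschitz, then $\mathfrak r(\psi(V))\le\mathfrak r(V)$. If also $\psi_i(0)=0$, then for every convex nondecreasing $\Psi$,

$$\mathbb E\Psi\Big(\sup_v\langle\sigma,\psi(v)\rangle\Big)\le\mathbb E\Psi\Big(\sup_v\langle\sigma,v\rangle\Big).$$

**(F2) Vector contraction** [10]. If each $\psi_i:\mathbb R^N\to\mathbb R$ is $A$-Lipschitz in $\ell_2$, then for any bounded set of arrays $(t_{in})$,

$$\mathbb E\sup_t\sum_i\sigma_i\psi_i(t_i)\le\sqrt2A\,\mathbb E\sup_t\sum_{i,n}\sigma_{in}t_{in}.$$

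**(F3) Unions.** If $V_1,\dots,V_J$ lie in the Euclidean ball of radius $A$ about zero, then

$$\mathfrak r\Big(\bigcup_lV_l\Big)\le\max_l\mathfrak r(V_l)+CA\sqrt{1+\log J}.$$

Each supremum exceeds its mean by more than $t$ with probability at most $e^{-t^2/(8A^2)}$ [21, Theorem 6.7]. The claim follows by a union bound and integration.

**(F4) Covers** (a consequence of [22, Theorem 12.8]). Suppose a class takes values in $[-\Lambda,\Lambda]$ and has fat-shattering dimension at most $(\Lambda/\gamma)^2$ at every margin $\gamma$. For $0<\varepsilon\le\Lambda$, its restriction to any $k$ points has a sup-norm $\varepsilon$-cover whose size has logarithm at most $C(\Lambda/\varepsilon)^2\log^2(2k\Lambda/\varepsilon)$.

**(F5) Lower tails** [23]. For independent nonnegative $Z_i$ and $t>0$,

$$\Pr\Big[\sum_i(\mathbb EZ_i-Z_i)\ge t\Big]\le\exp\Big(-\frac{t^2}{2\sum_i\mathbb EZ_i^2}\Big).$$

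**(F6) Binomial deviations.** If $Z\sim\mathrm{Bin}(m,\mu)$ with $m\ge2$ and $\mu\le1/2$, then

$$\mathbb E|Z-m\mu|\ge\tfrac12\min\{m\mu,\sqrt{m\mu}\}.$$

For $\mu\ge1/m$, this follows from the bound $\mathbb E|Z-m\mu|\ge\sqrt{m\mu(1-\mu)/2}$ of [15]. For $\mu<1/m$, the left side equals $2m\mu(1-\mu)^m\ge m\mu/2$.

**(F7) Khintchine–Kahane** [21, Chapter 5]. For Euclidean vectors $x_i$ and $p\ge2$,

$$\Big(\mathbb E\Big\|\sum_i\sigma_ix_i\Big\|_2^p\Big)^{1/p}\le\sqrt{p-1}\,\Big(\sum_i\|x_i\|_2^2\Big)^{1/2}.$$
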